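\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{exmp}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}
\title{Decoding Binary Linear Locally Recoverable Codes Beyond One-Step Majority Logic: The Sharp Availability Threshold at Fixed Locality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ly, Soljanin and Whiting showed that, in any binary linear code of length $n$, fixed locality $r$ and growing availability $t$, majority-logic decoding corrects almost all error patterns of weight $\frac n2(1-\epsilon)$, with $\epsilon$ of order $(\ln n/t)^{1/(2r)}$. For fixed $r\ge2$ and $\alpha>0$, and $t\to\infty$, we lower this to
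\[
\epsilon=\max\Big\{\sqrt{(2+\alpha)\ln n/t},\ \ t^{-1/(2r-2)}\ln t\Big\}.
\]
Our decoder is randomized, uses $n^{1+o(1)}t$ operations after preprocessing the code, and does not know the noise level. For $\ln n\ll t\le n^{o(1)}$, no decoder can replace the constant $2$ by a smaller one on all such codes. On a fixed binary symmetric or erasure channel with Bhattacharyya parameter $Z\in(0,1)$, we show that the least availability that makes every such code reliable is $(1+o(1))\ln n/\ln(1/Z)$, whatever the fixed locality. We also bound the weight enumerator of these codes, which gives improved guarantees for erasures.
\end{abstract}

\section{Introduction}
In a binary linear locally recoverable code (LRC) with locality $r$ and availability $t$, each symbol is a sum of at most $r$ other symbols in $t$ disjoint ways. One-step majority-logic decoding (MLD)~\cite{Massey} treats these sums as votes. Ly, Soljanin and Whiting~\cite{LSW} analyzed MLD of an arbitrary such code on the binary symmetric channel (BSC) and the binary erasure channel (BEC). For fixed $r$, they proved that availability $t=\omega(\log n)$ gives vanishing block error on a fixed channel. They also proved that, for growing $t$, MLD corrects almost all error patterns and almost all erasure patterns of weights up to
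\begin{equation}\label{eq:old}
\frac n2\Big(1-\Big(\frac{3\log_2 n}{t}\Big)^{1/(2r)}\Big)
\qquad\text{and}\qquad
n\Big(1-\Big(\frac{3\log_2 n}{2t}\Big)^{1/r}\Big),
\end{equation}
respectively.

The roots in~\eqref{eq:old} arise because every vote combines $r$ noisy symbols. For the same reason, the availability that their bound requires on a fixed BSC grows exponentially with $r$. We show that much of this loss is due to the decoder. The term involving $\ln n$ can be made the same as for a direct sum of repetition codes. The locality then enters only through a second term, which is independent of $n$ and has a better exponent.

The closest earlier work is~\cite{LSW}. Mazumdar~\cite{Maz} studies the best LRCs on a given channel, whereas we need a guarantee for all of them. Density evolution~\cite{RU} requires tree-like neighborhoods, which availability does not provide. Iterative decoding of particular majority-logic decodable codes was studied in~\cite{PFY}.

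For maximum-likelihood (ML) decoding, one can combine dimension bounds for locally decodable codes~\cite{KdW} with the codeword-counting bound of~\cite{KPS}. That route multiplies the rate bound by $\ln n$, and so misses the sharp threshold. When $t=\Theta(n)$, the code is locally correctable, and for $r\ge3$ its dimension is $k=O(n^{1-2/(r-1)}\log^3n)$~\cite{AG,Lin}. For such large $t$, the union bound $2^kZ^{t+1}$ gives a better ML guarantee than our Theorem~\ref{thm:ml}, but it supplies no polynomial-time algorithm for errors.

\subsection*{Contributions}
The results concern binary linear LRCs with fixed $r\ge2$ and $t\to\infty$. Nothing is assumed about how recovery sets of different symbols intersect.
\begin{itemize}
\item \textbf{More correctable errors.} A randomized decoder with $n^{1+o(1)}t$ operations replaces the first root in~\eqref{eq:old} by the quantity $\epsilon$ of the abstract (Theorem~\ref{thm:weight}). This is of smaller order whenever $t=\omega(\ln n)$.
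\item \textbf{The sharp availability threshold.} On a fixed BSC, this decoder succeeds once $t\ge(1+\alpha)\ln n/\ln(1/Z)$. If $t\le(1-\alpha)\ln n/\ln(1/Z)$, some LRCs defeat every decoder (Theorem~\ref{thm:block}).
\item \textbf{Erasures and ML decoding.} We bound the weight enumerator (Theorem~\ref{thm:enum}). As a result, Gaussian elimination replaces the second root in~\eqref{eq:old} by $(1+\alpha)\ln n/t+80\,t^{-1/\lceil r/2\rceil}\ln^2t$ (Theorem~\ref{thm:ml}).
\end{itemize}

Several ingredients come from elsewhere. Chains of recovery sets appear in the lower bounds of Kothari and Manohar~\cite{KM}. Second-moment analysis of an average over paths is used in~\cite{AMMSS}, and our random layers are a form of color coding~\cite{AYZ}. Decoding many perturbed words and keeping the best result goes back to Chase~\cite{Chase}. We analyze that step by reverse hypercontractivity~\cite{MOS}, which was used for coding converses in~\cite{LHV}. The enumerator bound uses Griffiths' inequality, applied to codes by Macris~\cite{Macris}, and adapts the quantum arguments of Nayak~\cite{Nayak} and of Kerenidis and de Wolf~\cite{KdW}.

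Section~\ref{sec:def} defines the codes and the decoder. Section~\ref{sec:analysis} treats errors, erasures and the converse. Section~\ref{sec:conc} lists what remains open.

We write $[n]=\{1,\dots,n\}$, and entropies are in nats. The Bhattacharyya parameter is $Z=Z(p)=2\sqrt{p(1-p)}$ for $\mathrm{BSC}(p)$ and $Z=p_e$ for $\mathrm{BEC}(p_e)$. Except in the converse, $t$ is assumed large in terms of $r$. The $o(1)$ terms tend to zero as $t\to\infty$, uniformly in $n$ and in the code.

\section{Locally Recoverable Codes and Their Decoding}\label{sec:def}
\subsection{Codes with Availability}
\begin{definition}
A nonzero linear code $\C\subseteq\mathbb F_2^n$ is an $(r,t)_a$-LRC if each $i\in[n]$ has $t$ pairwise disjoint \emph{recovery sets} $R\subseteq[n]\setminus\{i\}$, each of size at most $r$, such that $c_i=\sum_{j\in R}c_j$ for all $c\in\C$.
\end{definition}

Note that $t<n$. Let $g_1,\dots,g_n$ be the columns of a generator matrix. We preprocess the code once, as follows.

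Replace each recovery set by a minimal subset with the same column sum. The columns within a recovery set are then nonzero and distinct. Symbols with $g_i=0$ are known in advance and need no decoding, and all other symbols have nonempty recovery sets. In each nonempty recovery set $R$, fix a \emph{pivot} $a(R)\in R$ and put $R^-=R\setminus\{a(R)\}$. Let $A_i$ be the union of the recovery sets of $i$, so $|A_i|\le rt$. For each nonzero column value $v$, let $I_v=\{j:g_j=v\}$, and let $\mathcal R_v$ be the family of recovery sets of one fixed member of $I_v$.

We use signs $x_j=(-1)^{c_j}$ and write $x_T=\prod_{j\in T}x_j$. The BSC output is $y_j=x_j\xi_j$, where the $\xi_j$ are i.i.d.\ signs. Their mean is called the \emph{bias}. The decoder uses the parameters
\begin{gather*}
K=\ln t,\qquad D=\Big\lceil\frac{\ln t}{\ln\ln t}\Big\rceil,\qquad
\sigma=\Big(\frac tK\Big)^{1/(r-1)},\qquad \epsilon_0=\sqrt{\frac{D+1}{\sigma}},\\
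\delta=(\ln\ln t)^{-1/5},\qquad L=\frac1{5\delta},\qquad M=\lceil 2Ln^{3/L}\rceil .
\end{gather*}

\subsection{Layered Voting}
The following subroutine maps a word $y\in\{\pm1\}^n$ to an estimate $\hat x\in\{\pm1\}^n$. Assign each coordinate independently to a uniformly random layer in $\{0,\dots,D\}$. Put $\eta_j^{(\ell)}=(D+1)y_j/\epsilon_0$ if $j$ is in layer $\ell$, and $\eta_j^{(\ell)}=0$ otherwise. For $\ell=0,\dots,D$ and every nonzero column value $v$, compute
\begin{equation}\label{eq:rec}
z_v^{(\ell)}=
\begin{cases}
\displaystyle\frac1{|I_v|}\sum_{j\in I_v}\eta_j^{(\ell)},&\text{if }|I_v|\ge K^\ell,\\[3ex]
\displaystyle\frac1t\sum_{R\in\mathcal R_v}z^{(\ell-1)}_{g_{a(R)}}\prod_{j\in R^-}\eta_j^{(\ell)},&\text{otherwise.}
\end{cases}
\end{equation}
The first case always applies when $\ell=0$. Output $\hat x_i=\operatorname{sign}z^{(D)}_{g_i}$. Ties, here and below, are broken arbitrarily.

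Each vote in~\eqref{eq:rec} reads at most $r-1$ channel symbols, which is the source of the better exponent. The first case is needed because equal columns may share their recovery sets, and hence their noise.

\subsection{The Decoder}
Given $y$, the decoder $\Psi$ performs three steps.
\begin{enumerate}
\item Choose $X\subseteq[n]$ by including each coordinate independently with probability $\delta$.
\item For each $h=0,\dots,\lceil K^2\rceil$, run $M$ independent \emph{trials}. In a trial, each $j\in X$ independently keeps its value $y_j$ with probability $\rho_h=\delta(1+1/K)^{-h}$. All other values are replaced by independent uniform signs. Layered voting on the resulting word, with fresh layers, gives a \emph{candidate} $\hat x$.
\item For each $i$, let $\mathcal F_i$ consist of the recovery sets of $i$ that avoid $X$. For each candidate compute
\[
V=\sum_{R\in\mathcal F_i}y_{a(R)}\,\hat x_{R^-},\qquad
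U=\sum_{R\in\mathcal F_i}\sum_{j\in R^-}y_j\hat x_j .
\]
Select a candidate maximizing $U+|V|$, and output its majority vote $\operatorname{sign}V$ as the value of $x_i$.
\end{enumerate}
There are $M(\lceil K^2\rceil+1)=n^{o(1)}$ candidates, and each costs $O(nrtD)$ arithmetic operations. The total is $n^{1+o(1)}t$. No step uses the crossover probability.

\section{Analysis of Decoding Capability}\label{sec:analysis}
\subsection{Binary Symmetric Channel}
Probabilities in this subsection are over the noise and the coins of $\Psi$. The upper bounds hold for every transmitted codeword.

\begin{theorem}\label{thm:bit}
Fix $r\ge2$ and $p_0\in(0,1/2)$. Let $p\in[p_0,1/2)$ satisfy
\begin{equation}\label{eq:bias}
1-2p\ \ge\ t^{-1/(2r-2)}\ln t .
\end{equation}
For every $(r,t)_a$-LRC with $t$ sufficiently large, and every $p_f\le p$, the probability that $\Psi$ decodes a given symbol wrongly on $\mathrm{BSC}(p_f)$ satisfies
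\[
P_{\rm bit}\ \le\ n^{-3}+n^{o(1)}Z(p)^{(1-o(1))t}.
\]
The $o(1)$ terms depend only on $t$, $r$ and $p_0$.
\end{theorem}

\begin{proof}
Fix a symbol $i$ and put $Z=Z(p)$. Let $\gamma=o(1)$ be as in Lemma~\ref{lem:layer} below. Call a candidate \emph{good} if it has at most $2r\gamma t$ errors on $A_i$. By Lemma~\ref{lem:list}, a good candidate exists except with probability $n^{-3}$.

Condition on $X$, on the noise in $X$ and on all trials, and suppose that a good candidate exists. The noise outside $X$ is still i.i.d. Put $t_i=|\mathcal F_i|$.

A candidate $\hat x$ and a sign $b$ define a word $\tilde x$ on $\bigcup_{R\in\mathcal F_i}R$. It equals $\hat x$ on each $R^-$ and equals $b\,\hat x_{R^-}$ at $a(R)$. Its inner product with $y$ is $U+bV$. Step 3 therefore maximizes this inner product over all pairs $(\hat x,b)$ and outputs the maximizing $b$.

For a good candidate and $b=x_i$, the word $\tilde x$ differs from $x$ on a set $F$ with $|F|\le4r\gamma t$, because a pivot can be wrong only if $R^-$ contains an error. For any candidate and $b=-x_i$, we have $\tilde x_R\ne x_R$ for every $R\in\mathcal F_i$. So this word differs from $x$ on a set $E$ with $|E|\ge t_i$. The second pair scores at least as much as the first exactly when
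\begin{equation}\label{eq:pair}
\sum_{j\in E\setminus F}\xi_j\le\sum_{j\in F\setminus E}\xi_j .
\end{equation}
Let $\theta=\sqrt{p/(1-p)}$ and $\psi=\E\theta^{\xi_j}$. Since $p_f\le p$, we have $\psi\le Z\le 1$. Since $\theta+1/\theta=2/Z$ and $2\psi^2-\psi^4\le1$,
\[
\E\theta^{-\xi_j}=\frac2Z-\psi\le\frac2\psi-\psi\le\psi^{-3}.
\]
By Markov's inequality, \eqref{eq:pair} has probability at most
\[
\min\big\{1,\psi^{|E\setminus F|-3|F\setminus E|}\big\}
\le\min\big\{1,\psi^{t_i-16r\gamma t}\big\}\le Z^{t_i-16r\gamma t}.
\]
A union bound over the candidates gives $P_{\rm bit}\le n^{-3}+n^{o(1)}Z^{-16r\gamma t}\,\E Z^{t_i}$.

The recovery sets of $i$ meet $X$ independently, each with probability at most $r\delta$. Using $1-Z\le\ln(1/Z)$, we get
\[
\E Z^{t_i}\le\big(Z+r\delta(1-Z)\big)^t\le Z^{(1-r\delta/Z)t}.
\]
Since $Z\ge Z(p_0)$ and $\gamma,\delta\to0$, the theorem follows.
\end{proof}

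\begin{lemma}[Layered voting]\label{lem:layer}
Suppose the input to layered voting has i.i.d.\ noise of bias $\mu\epsilon_0$, where $1\le\mu\le1+1/K$. Then each output symbol is wrong with probability at most $\gamma$, where $\gamma=O(1/\ln\ln t)$ depends only on $r$ and $t$.
\end{lemma}

\begin{proof}
Define a random walk from a state $(v,\ell)$. If $|I_v|\ge K^\ell$, the walk reads $S_\ell=\{j\}$ for a uniform $j\in I_v$ and stops. All sets $S_m$ with $m<\ell$ are then empty. Otherwise the walk makes a \emph{move}: it picks a uniform $R\in\mathcal R_v$, reads $S_\ell=R^-$, and continues from $(g_{a(R)},\ell-1)$.

Unfolding~\eqref{eq:rec} shows that $z_v^{(D)}$ is the average of $\prod_\ell\prod_{j\in S_\ell}\eta_j^{(\ell)}$ over the walk from $(v,D)$. A walk makes at most $rD$ reads, and the columns it reads sum to $v$. Hence, for $v=g_i$, the variable $Y=x_iz_v^{(D)}$ is the same average with $x_j\eta_j^{(\ell)}$ in place of $\eta_j^{(\ell)}$. Factors belonging to different coordinates are independent, and
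\[
\E\big[x_j\eta_j^{(\ell)}\big]=\mu,\qquad
\E\big(\eta_j^{(\ell)}\big)^2=\sigma,\qquad
\eta_j^{(\ell)}\eta_j^{(m)}=0\quad(\ell\ne m).
\]

\emph{First moment.} A walk contributes $0$ to $\E Y$ if it reads a coordinate twice, and at least $1$ otherwise. Condition on the history before a move, and fix a coordinate $j$. The move reads $j$ with probability at most $1/t$. The pivots in one family are distinct, so the walk stops directly after this move and reads $j$ with probability at most $(|I_{g_j}|/t)\cdot|I_{g_j}|^{-1}=1/t$. That last read cannot lie in the set $R^-$ just read, because the columns in $R$ are distinct. There are at most $D$ moves, each preceded by at most $rD$ reads. Thus $\E Y\ge1-2rD^2/t$.

\emph{Second moment.} For independent walks from $(u,\ell)$ and $(v,\ell)$, reading sets $S_m$ and $S'_m$, put
\[
\Gamma_\ell(u,v)=\E\,\sigma^{\sum_m|S_m\cap S'_m|}.
\]
A pair of walks contributes $0$ to $\E Y^2$ if some coordinate is read at two different levels. Otherwise each coordinate contributes a factor $\mu$ if one walk reads it, and $\sigma$ if both do. So $\E Y^2\le\mu^{2rD}\Gamma_D(v,v)$. We have $K^D\ge t$ and $\sigma/t\le1/K$, so Lemma~\ref{lem:overlap} gives $\Gamma_D(v,v)\le e^{2rD/K}+1/K$. Therefore
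\[
\Pr[Y\le0]\le\E(Y-1)^2\le e^{2rD/K}\Big(e^{2rD/K}+\frac1K\Big)-1+\frac{4rD^2}t .
\]
Take $\gamma$ to be the right-hand side, and note that $D/K=O(1/\ln\ln t)$.
\end{proof}

\begin{lemma}[Overlap of two walks]\label{lem:overlap}
Let $\beta=1+2r/K$. For all $u$, $v$ and $\ell$,
\[
\Gamma_\ell(u,v)\le\beta^\ell+\mathbf 1[u=v]\,\frac{\sigma}{\max\{|I_v|,K^\ell\}} .
\]
\end{lemma}

\begin{proof}
We use induction on $\ell$, together with $1\le\sigma\le\sigma^{r-1}=t/K$. If both walks stop at once, then $\Gamma_\ell\le1+\mathbf 1[u=v]\sigma/|I_v|$ and $|I_v|\ge K^\ell$. This includes the case $\ell=0$. If exactly one stops, the other reads the same coordinate at this level with probability at most $1/t$. Then $\Gamma_\ell\le1+\sigma/t\le\beta^\ell$.

Suppose both walks move, choosing $R\in\mathcal R_u$ and $Q\in\mathcal R_v$ with pivot columns $u'$ and $v'$. By induction,
\begin{equation}\label{eq:gamma}
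\Gamma_\ell(u,v)\le\beta^{\ell-1}\E\,\sigma^{|R^-\cap Q^-|}
+\E\,\frac{\mathbf 1[u'=v']\,\sigma^{|R^-\cap Q^-|+1}}{\max\{|I_{u'}|,K^{\ell-1}\}} .
\end{equation}
Fix $R$. At most $r-1$ choices of $Q$ meet $R^-$, so the first term is at most $\beta^{\ell-1}(1+(r-1)/K)$. Split the second term according to the overlap.
\begin{itemize}
\item $R^-\cap Q^-=\emptyset$. At most $|I_{u'}|$ choices of $Q$ have $v'=u'$. They contribute at most $\sigma/t\le1/K$.
\item $1\le|R^-\cap Q^-|\le r-2$. There are at most $r-1$ such $Q$. They contribute at most $(r-1)\sigma^{r-1}/t=(r-1)/K$.
\item $|R^-\cap Q^-|=r-1$. Then $R^-=Q^-$, so $u'=v'$ forces $u=v$. There is at most one such $Q$. It contributes at most $\mathbf 1[u=v]\,\sigma^r/(tK^{\ell-1})=\mathbf 1[u=v]\,\sigma/K^\ell$.
\end{itemize}
The right side of~\eqref{eq:gamma} is thus at most $\beta^{\ell-1}(1+(2r-1)/K)+\mathbf 1[u=v]\sigma/K^\ell$. This proves the claim, since $|I_v|<K^\ell$ when the walk moves.
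\end{proof}

\begin{lemma}[A good candidate exists]\label{lem:list}
Under the hypotheses of Theorem~\ref{thm:bit}, fix a symbol $i$. With probability at least $1-n^{-3}$, some candidate has at most $2r\gamma t$ errors on $A_i$.
\end{lemma}

\begin{proof}
We use reverse hypercontractivity~\cite[Cor.~1.11]{MOS}, in the following form. On a finite product probability space, let $T$ be the operator that keeps each coordinate with probability $\tau$ and otherwise resamples it. If $q<q'<1$ and $\tau\le(1-q')/(1-q)$, then $\|Tf\|_q\ge\|f\|_{q'}$ for all positive $f$, where $\|f\|_q=(\E f^q)^{1/q}$. For $q'>0$ this extends to nonzero $f\ge0$ by continuity.

Averaged over $X$ and the channel, the input of a trial with index $h$ has i.i.d.\ noise of bias $\delta\rho_h(1-2p_f)$. For $h=0$ this is at least $\epsilon_0$, because~\eqref{eq:bias} gives
\[
\frac{\epsilon_0^2}{(1-2p)^2}\le\frac{D+1}{K}\le\frac2{\ln\ln t}\le\delta^4 .
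\]
For $h=\lceil K^2\rceil$ it is less than $e^{-K/2}=t^{-1/2}\le\epsilon_0$. So we can fix $h$ for which the bias is $\mu\epsilon_0$ with $1\le\mu\le1+1/K$.

Let $\zeta$ be the input noise of such a trial, and let $\nu$ be the law of $\zeta_j$. Let $f(\zeta)\in[0,1]$ be the probability, over the layers, that the candidate is good. Lemma~\ref{lem:layer} and Markov's inequality give $\E f\ge1/2$. Hence $\|f\|_{1/2}\ge1/4$.

Put $\omega_j=\xi_j\mathbf 1[j\in X]$ and $\phi(\omega)=\E[f(\zeta)\mid\omega]$. Given $\omega$, the $\zeta_j$ are independent, and for each sign $b$,
\[
\Pr[\zeta_j=b\mid\omega]=\frac{1+\rho_h\omega_jb}2\ge\frac{1-\delta}2\ge(1-2\delta)\nu(b).
\]
This conditional law can therefore be written as $2\delta\,G(\cdot\mid\omega_j)+(1-2\delta)\nu$. Here $G$ is a Markov kernel whose average over $\omega_j$ is $\nu$. Thus $\phi=G^{\otimes n}Tf$, where $T$ acts on $(\{\pm1\}^n,\nu^{\otimes n})$ with $\tau=2\delta$.

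For large $t$ we have $4\delta(1+L)\le1$, so we may take $q=-L$ and $q'=1/2$. By Jensen's inequality,
\[
\E\phi^{-L}\le\E(Tf)^{-L}\le\|f\|_{1/2}^{-L}\le4^L .
\]
Given $\omega$, the $M$ trials with index $h$ are independent. Since $e^{-s}\le(L/(es))^L$ for $s>0$, the probability that none of them is good is
\[
\E(1-\phi)^M\le\E e^{-M\phi}\le\Big(\frac{4L}{eM}\Big)^L\le n^{-3}.\qedhere
\]
\end{proof}

Theorem~\ref{thm:bit} determines the availability needed on a fixed channel.

\begin{theorem}[\textbf{Availability threshold on the BSC}]\label{thm:block}
Fix $r\ge2$, $p\in(0,1/2)$ and $\alpha\in(0,1)$. Put $Z=Z(p)$ and let $n\to\infty$.
\begin{enumerate}
\item If $t\ge(1+\alpha)\ln n/\ln(1/Z)$, the block error probability of $\Psi$ on $\mathrm{BSC}(p)$ tends to $0$ for every sequence of $(r,t)_a$-LRCs.
\item If $1\le t\le(1-\alpha)\ln n/\ln(1/Z)$, there are $(r,t)_a$-LRCs on which the average block error probability of every decoder tends to $1$.
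\end{enumerate}
\end{theorem}

\begin{proof}
In the first case~\eqref{eq:bias} holds for large $n$, and Theorem~\ref{thm:bit} gives $nP_{\rm bit}\le n^{-2}+n^{-\alpha+o(1)}$. The second case follows from Proposition~\ref{prop:conv} below, applied with $\alpha/2$.
\end{proof}

We now turn to error patterns of a given weight.

\begin{theorem}[\textbf{Weight of correctable error patterns}]\label{thm:weight}
Fix $r\ge2$ and $\alpha>0$, and consider $(r,t)_a$-LRCs with $t=t(n)\to\infty$. Let
\[
w\le\frac n2(1-\epsilon),\qquad
\epsilon=\max\left\{\sqrt{\frac{(2+\alpha)\ln n}{t}},\ \frac{\ln t}{t^{1/(2r-2)}}\right\}.
\]
Then $\Psi$ corrects a uniformly random error pattern of weight $w$ with probability $1-o(1)$, uniformly in $w$.
\end{theorem}

\begin{proof}
We may assume $\epsilon\le1$. Apply Theorem~\ref{thm:bit} with $p=\max\{(1-\epsilon)/2,\,1/20\}$ and $p_f=w/n$. We have $\ln(1/Z(p))\ge\epsilon^2/2$, because $Z((1-\epsilon)/2)=\sqrt{1-\epsilon^2}$ and $\ln(1/Z(1/20))>1/2$. So on $\mathrm{BSC}(p_f)$,
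\begin{equation}\label{eq:pb}
P_{\rm bit}\le n^{-3}+n^{o(1)}e^{-(1-o(1))t\epsilon^2/2}\le n^{-3}+n^{-1-\alpha/2+o(1)} .
\end{equation}
This settles $w=0$. For $w>0$, a uniform pattern of weight $w$ is the channel noise conditioned on having weight $w$. By~\cite[Ch.~10, Lem.~7]{MS},
\begin{equation}\label{eq:mode}
\Pr[\mathrm{Bin}(n,p_f)=w]\ge\big(8np_f(1-p_f)\big)^{-1/2}\ge(2n)^{-1/2}.
\end{equation}

If $rt>n/4$, then $t\epsilon^2\ge\ln^2t=\omega(\ln n)$, so $P_{\rm bit}\le2n^{-3}$. By~\eqref{eq:mode}, the conditional block error probability is at most $n\cdot\sqrt{2n}\cdot2n^{-3}=o(1)$.

Suppose $rt\le n/4$. With probability at least $1-4\delta$ we have $|X|\le n/4$. Fix such an $X$ and the other coins of $\Psi$. The decision on symbol $i$ depends only on the noise in $S=X\cup A_i$, and $|S|\le n/2$. Conditioning on total weight $w$ multiplies the probability of any noise pattern on $S$ by at most
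\[
\frac{\max_m\Pr[\mathrm{Bin}(n-|S|,p_f)=m]}{\Pr[\mathrm{Bin}(n,p_f)=w]}=O(1).
\]
Here we used~\eqref{eq:mode} and the standard bound $O((Np_f(1-p_f))^{-1/2})$ on the largest atom of $\mathrm{Bin}(N,p_f)$. The block error probability is thus at most $4\delta+O(n)P_{\rm bit}$, which tends to zero by~\eqref{eq:pb}.
\end{proof}

\begin{remark}
A change of decoder is necessary. If all recovery sets have size exactly $r$, one-step MLD on a BSC of bias $\epsilon$ sees $t$ independent votes of bias $\epsilon^r$. By the central limit theorem, its bit error tends to $1/2$ when $t\to\infty$ and $t\epsilon^{2r}\to0$. This is the case for $\epsilon=t^{-1/(2r-2)}\ln t$.
\end{remark}

\begin{exmp}
Take $r=4$ and $p=0.2$, as in the simulations of~\cite{LSW}. Their block error bound $n(1-(1-2p)^{2r})^{t/2}$ needs $t$ above roughly $118\ln n$. Here $Z=0.8$, and the threshold in Theorem~\ref{thm:block} is about $4.48\ln n$, for this and every other fixed locality. The comparison is asymptotic. Our $o(1)$ terms decay very slowly, and we make no claim for $\Psi$ at practical lengths.
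\end{exmp}

\subsection{Binary Erasure Channel and ML Decoding}
On the BEC, ML decoding is Gaussian elimination, so it suffices to bound the weight enumerator. Put
\[
\kappa=t^{-1/\lceil r/2\rceil},\qquad s_0=80\,\kappa\ln^2t,\qquad
\Phi(s)=\ln\sum_{c\in\C}e^{-s\wt(c)} .
\]
For $s\ge0$, let $\pi_s$ be the distribution on $\C$ proportional to $e^{-s\wt(c)}$. For $B\subseteq[n]$, let $c_B$ be the restriction of $c$ to $B$, and let $B^+=B\cup\bigcup_{i\in B}A_i$.

\begin{theorem}[\textbf{Weight enumerator}]\label{thm:enum}
Let $r\ge2$, and let $t$ be sufficiently large in terms of $r$. For every $(r,t)_a$-LRC and every $s\ge s_0$,
\[
\Phi(s)\le n\,e^{-(t-r-1)(s-s_0)} .
\]
\end{theorem}

\begin{proof}
Fix $s\ge s_0$. Write $p_j=\pi_s(c_j=1)$ and $m(B)=\sum_{j\in B}p_j$, so that $-\Phi'(s)=m([n])$. Let $B_0=\{j:p_j>1/t\}$. We use Lemmas~\ref{lem:gibbs} and~\ref{lem:entropy} below.

\emph{The set $B_0$ is small.} We claim that
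\begin{equation}\label{eq:heavy}
|B_0|\le m([n])/t^2 .
\end{equation}
Assume $B_0\ne\emptyset$. Put $J=\lceil3\log_2t\rceil$ and $B_{\ell+1}=B_\ell^+$. For $\ell<J$ we have $|B_{\ell+1}|\le(rt+1)^J|B_0|$ and $m(B_{\ell+1})\ge|B_0|/t$. Since $\kappa\ge1/t$,
\[
\ln\frac{e|B_{\ell+1}|}{4\kappa\,m(B_{\ell+1})}\le J\ln(rt+1)+2\ln t\le5\ln^2t .
\]
Lemma~\ref{lem:gibbs}(b) and Lemma~\ref{lem:entropy} now give
\[
s\,m(B_\ell)\le H(c_{B_\ell})\le40\,\kappa\ln^2t\cdot m(B_{\ell+1})\le\frac s2\,m(B_{\ell+1}).
\]
Hence $m([n])\ge2^Jm(B_0)\ge t^2|B_0|$, which is~\eqref{eq:heavy}.

\emph{The other coordinates.} Let $\C_0$ be the subcode vanishing on $B_0$, and define $\Phi_0$ from $\C_0$ as $\Phi$ is defined from $\C$. For $u\ge s$, let $q_j(u)$ be the probability that $c_j=1$ under the distribution on $\C_0$ proportional to $e^{-u\wt(c)}$. By Lemma~\ref{lem:gibbs}(a), $q_j(u)\le p_j$. Since $q_j$ vanishes on $B_0$, we have $q_j(u)\le1/t$ for all $j$.

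If $c_i=1$, then $c$ has at least $t$ ones in $A_i$. All covariances are nonnegative by Lemma~\ref{lem:gibbs}(a), so
\[
-q_i'(u)=\sum_{j=1}^n\Cov(c_i,c_j)\ge\sum_{j\in A_i}\big(\E[c_ic_j]-q_iq_j\big)\ge(t-r)\,q_i(u).
\]
Thus $q_i(u)\le p_ie^{-(t-r)(u-s)}$. Since $\Phi_0(u)\to0$ as $u\to\infty$,
\[
\Phi_0(s)=\int_s^\infty\sum_iq_i(u)\,du\le\frac{m([n])}{t-r}.
\]

\emph{Combining the bounds.} By Lemma~\ref{lem:gibbs}(b) and~\eqref{eq:heavy},
\[
\Phi(s)=\Phi_0(s)-\ln\pi_s(c_{B_0}=0)\le m([n])\Big(\frac1{t-r}+\frac1{t^2}\Big)\le\frac{-\Phi'(s)}{t-r-1}.
\]
This holds for all $s\ge s_0$. Integrating it and using $\Phi(s_0)\le n$ proves the theorem.
\end{proof}

\begin{lemma}\label{lem:gibbs}
The following hold under $\pi_s$, for any binary linear code and any $s\ge0$.
\begin{enumerate}
\item[(a)] $\Cov(c_i,c_j)\ge0$ for all $i,j$. The probability that $c_i=1$ does not increase when $s$ increases, or when we condition on $c_B=0$.
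\item[(b)] $\pi_s(c_B=0)\ge2^{-|B|}$ and $H(c_B)\ge s\,\E\wt(c_B)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Griffiths' second inequality~\cite{KS} states that $\Cov(x_i,x_j)\ge0$ under any law on $\{\pm1\}^n$ proportional to $\exp(\sum_T\Lambda_Tx_T)$ with all $\Lambda_T\ge0$. The law $\pi_s$ is a limit of such laws: give each singleton the coefficient $s/2$, and add a coefficient tending to infinity on each parity check. This proves the first claim.

The derivative of $\pi_s(c_i=1)$ in $s$ is $-\sum_j\Cov(c_i,c_j)\le0$. Nonnegative covariance also shows that conditioning on one event $c_j=0$ does not increase this probability. The conditioned law is $\pi_s$ for a subcode, so the step can be repeated.

(b) The function $e^{-s\wt(\cdot)}$ has a nonnegative Fourier transform. By Poisson summation, its sum over a coset of a subspace is at most its sum over the subspace. Applying this on the coordinates outside $B$ gives, for every pattern $b$,
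\[
\pi_s(c_B=b)\le e^{-s\wt(b)}\pi_s(c_B=0).
\]
So $0$ is a most likely pattern, and $-\ln\pi_s(c_B=b)\ge s\wt(b)$. Both claims follow.
\end{proof}

\begin{lemma}\label{lem:entropy}
Let $c$ have any distribution on an $(r,t)_a$-LRC with $t$ sufficiently large. Let $B\subseteq[n]$, and suppose $m=\E\wt(c_{B^+})>0$. Then
\[
H(c_B)\le8\kappa m\ln\frac{e|B^+|}{4\kappa m}.
\]
\end{lemma}

\begin{proof}
We use three facts about the von Neumann entropy $\mathsf S$~\cite[Ch.~11--12]{NC}. It is nonnegative and subadditive. It is at most the entropy of a measurement in any orthonormal basis. Finally, by Holevo's bound, measuring a state $\tau_W$ yields at most $\mathsf S(\E\tau_W)-\E\,\mathsf S(\tau_W)$ mutual information about the random label $W$.

Encode $c$ by the product state
\[
\bigotimes_{j\in B^+}\big(\sqrt{1-\kappa}\,|0\rangle+x_j\sqrt\kappa\,|1\rangle\big),
\]
and let $\mathsf S_0$ be the entropy of the average state.

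\emph{Upper bound on $\mathsf S_0$.} Measure qubit $j$ in a basis containing its state for $c_j=0$. The other outcome has probability $4\kappa(1-\kappa)\Pr[c_j=1]$. The binary entropy of $u$ is at most $u\ln(e/u)$, which is increasing and concave on $[0,1]$. Subadditivity and Jensen's inequality give
\[
\mathsf S_0\le4\kappa m\ln\frac{e|B^+|}{4\kappa m}.
\]

\emph{A measurement for $c_i$.} Let $i\in B$ with $g_i\ne0$, and let $R$ be a recovery set of $i$. Split $R$ into $T$ and $T'$ with $|T|=\lceil|R|/2\rceil$. The state of the qubits in $R$ has amplitudes $\lambda x_T$ and $\lambda'x_{T'}$ on the basis vectors $|T\rangle$ and $|T'\rangle$. Here $\lambda,\lambda'>0$ do not depend on $c$, and
\[
\lambda^2,\ \lambda'^2\ \ge\ \kappa^{\lceil r/2\rceil}(1-\kappa)^r\ \ge\ \frac1{2t}.
\]
Put $|\varphi_\pm\rangle=(4t)^{-1/2}\big(|T\rangle/\lambda\pm|T'\rangle/\lambda'\big)$. The two operators $|\varphi_\pm\rangle\langle\varphi_\pm|$ sum to at most the identity. They therefore extend to a measurement with a third, inconclusive outcome.

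The outcome $\pm$ has probability $(x_T\pm x_{T'})^2/(4t)$. Since $x_Tx_{T'}=x_i$, this equals $1/t$ if $x_i=\pm1$ and $0$ otherwise. Measuring all $t$ disjoint recovery sets reveals $c_i$ with probability $1-(1-1/t)^t>1/2$, and this probability does not depend on $c$.

\emph{Lower bound on $\mathsf S_0$.} Write $B=\{i_1,i_2,\dots\}$. Let $\mathsf S_\ell$ be the expected entropy of the average state given $c_{i_1},\dots,c_{i_\ell}$. Apply Holevo's bound, conditionally on the first $\ell-1$ symbols, to the measurement for $c_{i_\ell}$. It gives
\[
\mathsf S_{\ell-1}-\mathsf S_\ell\ge\tfrac12H(c_{i_\ell}\mid c_{i_1},\dots,c_{i_{\ell-1}}),
\]
which holds trivially if $g_{i_\ell}=0$. Summing over $\ell$ yields $H(c_B)\le2\mathsf S_0$.
\end{proof}

\begin{theorem}[\textbf{Erasures and ML decoding}]\label{thm:ml}
Fix $r\ge2$ and $\alpha>0$, and consider $(r,t)_a$-LRCs with $t=t(n)\to\infty$. Put
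\[
s_*=(1+\alpha)\frac{\ln n}t+\frac{80\ln^2t}{t^{1/\lceil r/2\rceil}} .
\]
On a BEC or BSC with $\ln(1/Z)\ge s_*$, the block error probability of ML decoding tends to $0$. Moreover, for every $w\le n(1-s_*)$, Gaussian elimination corrects a fraction $1-o(1)$ of the erasure patterns of weight $w$.
\end{theorem}

\begin{proof}
By the union--Bhattacharyya bound and Theorem~\ref{thm:enum}, the block error probability is at most
\[
\sum_{c\in\C\setminus\{0\}}Z^{\wt(c)}\le e^{\Phi(s_*)}-1\le\exp\big(n^{-\alpha+o(1)}\big)-1=o(1).
\]
An erasure pattern is uncorrectable only if it contains the support of a nonzero codeword $c$. For a uniform pattern of weight $w$ and a fixed $c$, this has probability at most $(w/n)^{\wt(c)}\le e^{-s_*\wt(c)}$. The same bound therefore applies.
\end{proof}

\subsection{A Converse for All Decoders}
\begin{proposition}\label{prop:conv}
Fix $r\ge2$ and $\alpha\in(0,1)$, and let $1\le t\le n^{o(1)}$ as $n\to\infty$. There are $(r,t)_a$-LRCs of length $n$, with all recovery sets of size exactly $r$, that have the following property. On a BSC or BEC with $(t+2)\ln(1/Z)\le(1-\alpha)\ln n$, the average block error probability of every decoder tends to $1$.
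\end{proposition}

\begin{proof}
We use the code of Wang, Zhang and Liu~\cite{WZL}. Its $N=\binom{t+r}r$ symbols are indexed by the $r$-subsets of $[t+r]$. For each $(r+1)$-subset, the symbols it contains sum to zero. Each symbol lies in $t$ checks that are otherwise disjoint. The $r$-subsets containing a fixed $(r-1)$-subset support a codeword of weight $t+1$, since each check contains zero or two of them.

Take the direct sum of $\lfloor n/N\rfloor$ copies, and fill the remaining positions by repeating one symbol of the last copy. The result is an $(r,t)_a$-LRC with at least $\lfloor n/N\rfloor-1=n^{1-o(1)}$ codewords of weight $t+1$ and disjoint supports.

Tell the decoder the transmitted codeword modulo the span of these words. It must still solve $n^{1-o(1)}$ independent binary tests, each equivalent to decoding a repetition code of length $t+1$. On the BEC, each test fails with probability at least $Z^{t+1}/2$. On $\mathrm{BSC}(p)$, each fails with probability at least
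\[
\frac12\Pr\Big[\mathrm{Bin}(t+1,p)=\Big\lceil\frac{t+1}2\Big\rceil\Big]
\ge\frac{\sqrt p\,Z^{t+1}}{2(t+2)}\ge\frac{Z^{t+2}}{4(t+2)} .
\]
In both cases, all tests succeed with probability at most $\exp(-n^{\alpha-o(1)})$.
\end{proof}

\begin{remark}[Where the bounds are tight]
Theorem~\ref{thm:ml} and Proposition~\ref{prop:conv} show that the availability threshold on a fixed $\mathrm{BEC}(p_e)$, $0<p_e<1$, is $(1+o(1))\ln n/\ln(1/p_e)$.

For $\ln n\ll t\le n^{o(1)}$, the constant $2$ in Theorem~\ref{thm:weight} is optimal. Suppose a decoder corrected almost all patterns, uniformly over all weights up to $\frac n2(1-\sqrt{C\ln n/t})$, with $C<2$. Choose $C'\in(C,2)$. By Chebyshev's inequality, the decoder would be reliable on the BSC of bias $\sqrt{C'\ln n/t}$. On that channel $(t+2)\ln(1/Z)=(C'/2+o(1))\ln n$, which contradicts Proposition~\ref{prop:conv}.

Theorem~\ref{thm:weight} is therefore asymptotically exact for the worst code when $t=\omega(\ln n)$ and its first term dominates. For $r=2$, the first term dominates whenever $t\le e^{\sqrt{\ln n}}$. For $r\ge3$, it dominates whenever $t\le(\ln n)^b$ with a fixed $b<(r-1)/(r-2)$.
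\end{remark}

\section{Conclusion}\label{sec:conc}
At fixed locality, the availability that makes every binary linear LRC reliable on a fixed BSC or BEC is $(1+o(1))\ln n/\ln(1/Z)$. On the BSC it is attained by a randomized decoder whose cost is within a factor $n^{o(1)}$ of one-step MLD. For large $t$, the same decoder improves the exponent $1/(2r)$ of~\cite{LSW} to $1/(2r-2)$. We have not shown that the second terms in Theorems~\ref{thm:weight} and~\ref{thm:ml} are optimal. In particular, it remains open whether a polynomial-time decoder can beat the exponent $1/(2r-2)$ on all LRCs with $r\ge3$.

\end{document}
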